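# Exact Lowest-rank Solutions of Lyapunov Equations and Inequalities with Arbitrary Right-hand Side

Claude

*Autonomous unpublished manuscript*

**Abstract**—Luo, Tao and Xiu showed that trace minimization finds the lowest-rank solution of a Lyapunov equation over a symmetric cone when the right-hand side belongs to the cone. We consider continuous and discrete Lyapunov equations and inequalities over the semidefinite cone with an arbitrary coefficient $A$ and an arbitrary Hermitian right-hand side $B$.

We prove that a lowest-rank solution of rank $k$ has its range in the $k$th block Krylov space of $(A,B)$. For rational data of length $\ell$ with $\operatorname{rank}B=r\ge1$, a solution of rank at most $k$ can be computed exactly, or shown not to exist, in time $(2kr)^{O(k^2)}\ell^{O(1)}$. For equations the time is $(2k)^{O(k^2)}\ell^{O(1)}$. For inequalities the exponent $k^2$ is optimal under the Exponential Time Hypothesis: no algorithm runs in time $f(k)\ell^{o(k^2)}$, even for $AX+XA\succeq B$ with $A$ diagonal and its diagonal entries in $\{1,\dots,6\}$. The algorithms extend to the Lyapunov transformation on every symmetric cone given in standard coordinates.

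**Index Terms**—Lyapunov Equation, Lyapunov Inequality, Lowest-rank Solution, Krylov Space, Symmetric Cone, Parameterized Complexity

## I. INTRODUCTION

Lyapunov equations and inequalities are basic tools of systems theory, and the rank of a positive semidefinite solution often equals the order of the system that it describes. Large equations are usually solved in low-rank form, for instance by projection onto Krylov spaces [12], [18]. Indefinite right-hand sides can also be treated in this form [19]. These methods approximate a solution that is unique. An inequality or a singular equation may have many solutions, and one then wants an exact solution of least rank.

Mesbahi and Papavassilopoulos [15] solved this problem by trace minimization for a class of discrete Lyapunov inequalities with semidefinite right-hand side. Following a suggestion of Recht, Fazel and Parrilo [17], Luo, Tao and Xiu [14] treated Lyapunov and Stein-type transformations over symmetric cones. Both papers use a least element of the feasible set. For an indefinite right-hand side there need not be one, even for the constraints $X\succeq B$, $X\succeq0$.

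Several neighboring problems are now known to be NP-hard, among them output feedback stabilization [2], [13] and scalar $H_\infty$ model reduction [9]. NP-hardness alone does not settle the case in which the desired rank is small. Ghane and Hassibi [9] note that their problem is polynomial for each fixed order, because it then has boundedly many unknowns. Tunçel, Vavasis and Zhou [20] obtain polynomial time, for each fixed rank, for decomposing a matrix into semidefinite and diagonal parts. In a Lyapunov inequality of size $n$, a solution of rank $k$ has about $nk$ unknowns, and for general linear constraints even rank one is NP-hard.

We study *the continuous problems*

$$(C_=),\ (C_\succeq)\qquad \begin{array}{ll}\min & \operatorname{rank}(X)\\ \text{s.t.} & AX+XA^*=B\quad(\text{respectively}\ \succeq B)\\ & X\succeq0,\end{array}$$

and *the discrete problems*

$$(D_=),\ (D_\succeq)\qquad \begin{array}{ll}\min & \operatorname{rank}(X)\\ \text{s.t.} & X-AXA^*=B\quad(\text{respectively}\ \succeq B)\\ & X\succeq0.\end{array}$$

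Here $A$ is any square matrix, with no symmetry or stability assumed, and $B$ is any Hermitian matrix of rank $r\ge1$. The *decision version* asks whether there is a feasible $X$ of rank at most $k$. In statements about algorithms, the data are rational and $\ell$ is their binary length.

We show first that a lowest-rank solution of rank $k$ has its range in

$$\mathcal K_k(A,B):=\operatorname{range}\,[B,AB,\dots,A^{k-1}B].$$

We then express feasibility by $O(k^2)$ quadratic equations. This solves all four decision problems in time $(2kr)^{O(k^2)}\ell^{O(1)}$. A feasible equation has $r\le2k$, so the two equation problems are fixed-parameter tractable in $k$.

Our main result is that, for inequalities, the exponent cannot be improved under the Exponential Time Hypothesis. One real Lyapunov inequality, with a diagonal coefficient having six prescribed eigenvalues, can encode on the order of $k^2$ choices from arbitrarily long lists in a solution of rank $k$. The same reduction proves NP-hardness and W[1]-hardness without any hypothesis. It uses numbers of polynomial length but exponential magnitude, so it concerns exact solutions and does not exclude faster approximate methods.

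Three ingredients come from earlier work. The tractability of systems with few quadratic equations is due to Barvinok [4] and to Grigoriev and Pasechnik [10]. Passing from a Stein inequality to a contractive system matrix is a form of the lurking isometry argument of interpolation theory [1]. The problem from which we reduce is a standard form of $q$-SUM [7], [16].

Section II collects these tools. Section III proves the structure theorem and both complexity bounds in the discrete case. Section IV treats the continuous case and symmetric cones, and Section V lists open questions.

## II. PRELIMINARIES

Unless they are called real, matrices have real, complex or quaternion entries. Quaternion scalars multiply column vectors from the right. A matrix is *rational* if all its real coordinates are rational. We write $\|\cdot\|$ for the spectral norm, and call $M$ a *contraction* if $\|M\|\le1$. Commas separate block columns and semicolons separate block rows. Time means bit operations, and $k\ge1$ throughout.

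### A. Factorizations and Quadratic Equations

*Lemma 2.1:* Let $V$ have $k$ columns. Then $X=VV^*$ satisfies $X-AXA^*\succeq DD^*-CC^*$ if and only if there is a contraction $\begin{bmatrix}F&G\\H&J\end{bmatrix}$, with $F$ of size $k\times k$, such that

$$AV=VF+CH,\qquad D=VG+CJ. \tag{2.1}$$

*Proof:* The inequality reads $[V,C][V,C]^*\succeq[AV,D][AV,D]^*$. By Douglas' lemma [6], $PP^*\succeq QQ^*$ holds exactly when $Q=PM$ for a contraction $M$. Over each of the three scalar systems one may take $M=P^\dagger Q$, where $P^\dagger$ is the Moore–Penrose inverse. ■

*Theorem 2.2:* ([10]) Consider $s$ polynomial equations of degree at most two in $\nu\ge2$ real unknowns, with rational coefficients and total length $\ell$. In time $\nu^{O(s)}\ell^{O(1)}$ one can decide whether they have a real solution and, if so, compute one with algebraic coordinates.

A matrix inequality of size $n$ involves about $n^2$ quadratic expressions in a factor of $X$. The next proposition shows that far fewer are needed.

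*Proposition 2.3:* Consider finitely many inequalities of the form

$$\sum_i\epsilon_iM_iXM_i^*\succeq B \tag{2.2}$$

in one Hermitian $N\times N$ unknown, with $m$ summands altogether. The data are rational, the $\epsilon_i$ are real, and the $M_i$ may be rectangular. A common solution $X\succeq0$ of rank at most $k$ can be found, or shown not to exist, in time $(2Nmk)^{O(m^2k^2)}\ell^{O(1)}$.

*Proof:* Write $X=VV^*$ with $V$ of size $N\times k$. Take one inequality, with $m'$ summands, and put $s=m'k$. Its left-hand side is $U\Sigma U^*$, where

$$U=[M_1V,\dots,M_{m'}V],\qquad \Sigma=\operatorname{diag}(\epsilon_iI_k).$$

After a rational congruence, found by Gaussian elimination, we have $B=\operatorname{diag}(B_+,0,-B_-)$ with $B_\pm\succ0$. If $B_+$ has size greater than $s$, there is no solution. Otherwise split $U=[U_+;U_0;U_-]$ accordingly and set

$$\Gamma_0=U_0^*U_0,\qquad \Gamma_-=U_-^*B_-^{-1}U_-.$$

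The vectors $U_0^*y$ fill the range of $\Gamma_0$, and the vectors $U_-^*y$ fill the range of $\Gamma_-$. For $\xi_-$ in the latter range,

$$\min\{y^*B_-y:U_-^*y=\xi_-\}=\xi_-^*\Gamma_-^\dagger\xi_-.$$

Hence $U\Sigma U^*\succeq B$ holds exactly when

$$\xi^*\Sigma\xi+\xi_-^*\Gamma_-^\dagger\xi_-\ge y_+^*B_+y_+,\qquad \xi:=U_+^*y_++\xi_0+\xi_-,$$

for all $y_+$, all $\xi_0\in\operatorname{range}\Gamma_0$ and all $\xi_-\in\operatorname{range}\Gamma_-$. This condition depends on $U_0$, $U_-$ and $B_-$ only through $\Gamma_0$ and $\Gamma_-$.

We may therefore replace $U_0$ and $U_-$ by $s\times s$ matrices with these Gram matrices, and $B_-$ by $I_s$. Thus (2.2) holds exactly when there are $s\times s$ matrices $W_0,W_-$ and a square matrix $S$ of size at most $3s$ such that, with $W=[U_+;W_0;W_-]$,

$$W_0^*W_0=\Gamma_0,\qquad W_-^*W_-=\Gamma_-,\qquad W\Sigma W^*-\operatorname{diag}(B_+,0_s,-I_s)=SS^*.$$

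These are $O(s^2)$ real quadratic equations in $V,W_0,W_-,S$. All the inequalities together give $O(m^2k^2)$ equations in $O(Nk+m^2k^2)$ real unknowns. Apply Theorem 2.2. ■

### B. A Hard Problem

The Exponential Time Hypothesis (ETH) asserts that, for some $\sigma>0$, 3-SAT with $M$ variables cannot be decided in time $O(2^{\sigma M})$ [11]. For W[1]-hardness and fixed-parameter tractability, see [5].

An instance of *List Sum* consists of finite nonempty sets $L_1,\dots,L_q\subset\mathbb Z$. It is *solvable* if $t_1+\dots+t_q=0$ for some $t_i\in L_i$. The following facts are standard [7], [16]. We recall the reductions in the form needed here.

*Lemma 2.4:* List Sum is NP-hard, and it is W[1]-hard with parameter $q$. Under ETH there is $c_1>0$ such that, for every sufficiently large fixed $q$, it cannot be decided in time $O(\ell^{c_1q})$.

*Proof:* Subset Sum with numbers $s_i$ and target $t$ corresponds to the lists $\{0,s_i\}$ and $\{-t\}$.

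To find a clique of size $\kappa$ in a graph with vertices $1,\dots,\nu$, use integers in base $2\nu$ with one signed digit for each ordered pair $(i,j)$, $i\ne j$, of indices at most $\kappa$. For each $i$, make a list in which a vertex $v$ puts $v$ in all digits $(i,\cdot)$. For each $i<j$, make a list in which an oriented edge $(u,w)$ puts $-u$ in digit $(i,j)$ and $-w$ in digit $(j,i)$. Zero sums correspond to cliques.

Finally, assume ETH. By the sparsification lemma [11] and the usual reduction from 3-SAT, there is $\sigma'>0$ such that Subset Sum with $M$ numbers of $O(M)$ bits cannot be decided in time $O(2^{\sigma'M})$. Divide the numbers evenly into $q$ groups, list the subset sums of each group, and subtract the target from the first list. For fixed $q$ this gives $\ell=O(M2^{M/q})$. Take $c_1=\sigma'/2$ and $q>1/\sigma'$. ■

## III. DISCRETE CASE

### A. Structure and Algorithm

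*Theorem 3.1:* Let $X$ be an optimal solution of $(D_=)$ or $(D_\succeq)$, of rank $k$. Then $\operatorname{range}X\subseteq\mathcal K_k(A,B)$.

*Proof:* Write $X=VV^*$ with $V$ of size $n\times k$.

*Case 1: the inequality.* The spectral decomposition gives $B=DD^*-CC^*$ with $\operatorname{range}[C,D]=\operatorname{range}B$. Take $F,G,H,J$ from Lemma 2.1. The space

$$\mathcal Y=\operatorname{range}[G,FG,\dots,F^{k-1}G]$$

is $F$-invariant and contains the range of $G$. Let the columns of $Q$ be an orthonormal basis of $\mathcal Y$. Then (2.1) holds with $VQ,\ Q^*FQ,\ Q^*G,\ HQ$ in place of $V,F,G,H$, and the new block matrix is again a contraction. So $VQQ^*V^*$ is feasible, and optimality forces $\dim\mathcal Y=k$. By (2.1),

$$VG=D-CJ,\qquad VF^{j+1}G=A\,VF^jG-CHF^jG.$$

Induction gives $\operatorname{range}VF^jG\subseteq\mathcal K_{j+1}(A,B)$. Hence $\operatorname{range}V=V\mathcal Y\subseteq\mathcal K_k(A,B)$.

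*Case 2: the equation.* Let $z$ be orthogonal to $\mathcal K_k(A,B)$, and put $z_j=(A^*)^jz$ and $y_j=V^*z_j$. We must show that $y_0=0$. Since $Bz_j=0$ for $j<k$, the equation gives

$$Vy_j=AVy_{j+1},\qquad y_i^*y_j=y_{i+1}^*y_{j+1}\qquad(0\le i,j<k). \tag{3.1}$$

Suppose that $y_0\ne0$. Let $d\le k$ be the least index for which $y_d$ lies in $\mathcal Y:=\operatorname{span}(y_0,\dots,y_{d-1})$, and let $\Pi$ be the orthogonal projector onto $\mathcal Y$. Define $T$ by $Ty_j=y_{j+1}$ for $j<d$, and $T=0$ on $\mathcal Y^\perp$.

By (3.1), $T$ is unitary on $\mathcal Y$, so $TT^*=\Pi$. Also $V\Pi=AVT$. It follows that $V\Pi V^*=AV\Pi V^*A^*$. Thus $V(I-\Pi)V^*$ is feasible and has rank $k-d<k$, a contradiction. ■

The depth $k$ cannot be reduced. If $A$ is the $k\times k$ lower shift and $B=e_1e_1^*$, every feasible $X$ satisfies $X\succeq I$.

*Theorem 3.2:* For rational data, the decision version of $(D_\succeq)$ can be solved in time $(2kr)^{O(k^2)}\ell^{O(1)}$, and that of $(D_=)$ in time $(2k)^{O(k^2)}\ell^{O(1)}$. When the answer is positive, a feasible $X$ of rank at most $k$ with algebraic entries is computed within the same bound.

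*Proof:* Compute a rational matrix $Q$ whose $N\le kr$ columns form a basis of $\mathcal K_k(A,B)$. By Theorem 3.1, it suffices to search among the matrices $X=QX'Q^*$ with $X'\succeq0$ of rank at most $k$. The constraint becomes

$$QX'Q^*-(AQ)X'(AQ)^*\succeq B,$$

together with the reverse inequality in the case of an equation. Apply Proposition 2.3 with $m\le4$. For an equation the answer is negative unless $r\le2k$. ■

For a feasible problem, testing $X=0$ and then $k=1,2,\dots$ finds an optimal solution. The time bounds then hold with $k$ equal to the optimal rank.

### B. Optimality of the Exponent

All matrices in this subsection are real. Fix $p\ge2$ and put

$$k=4p,\qquad q=\frac{p(p-1)}2,\qquad R=\operatorname{diag}\Big(\frac{p+1}{2p},\frac{p+2}{2p},\dots,1\Big),\qquad \Delta=R^2-2I.$$

The matrix $\Delta$ has distinct diagonal entries, and $\|\Delta\|\le2$. Let $L_1,\dots,L_q$ be a List Sum instance, and let $h=\max_i|L_i|$.

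We first store the $q$ choices in one $p\times p$ matrix $Z$, and check them using only right multiplications by $Z$ and $\Delta$.

*Lemma 3.3:* In polynomial time one can compute rational matrices $T_0,T_1,T_2$ with $N$ columns, a rational matrix $E$ with $p$ columns, and an integer $\gamma$, with the following properties. For $\Xi\in\mathbb R^{N\times p}$ and $Z\in\mathbb R^{p\times p}$, put

$$\mathcal R(\Xi,Z)=T_0\Xi+T_1\Xi Z+T_2\Xi\Delta-E.$$

- (a) If the instance is solvable, then $\mathcal R(\Xi,Z)=0$ for some symmetric $Z$ with $\|Z\|\le\frac12$ and some $\Xi$ with $\|\Xi\|\le N\gamma^N$.
- (b) If $\|Z\|\le\zeta$ and $\|\mathcal R(\Xi,Z)\|\le(3q)^{-h}(\gamma+\zeta)^{-N}$ for some $\Xi$, $Z$ and $\zeta$, then the instance is solvable.

*Proof:* Let $u\ge1$ be the least integer bounding the absolute values in the lists, and put $\eta=1/(2pu)$. Enumerate the $q$ pairs $(\mu_i,\nu_i)$ with $2\le\mu_i\le\nu_i\le p$. By Lagrange interpolation, each $P_j=e_je_j^T$ is a polynomial in $\Delta$. For any $Z$, the matrix

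$$W_i=\eta^{-3}ZP_{\mu_i}ZP_{\nu_i}ZP_1$$

satisfies $e_1^TW_i=\tau_ie_1^T$, where $\tau_i=\eta^{-3}Z_{1\mu_i}Z_{\mu_i\nu_i}Z_{\nu_i1}$. Consider the $q+1$ *test rows*

$$e_1^T\prod_{t\in L_i}(W_i-tI)=\prod_{t\in L_i}(\tau_i-t)\,e_1^T\quad(1\le i\le q),\qquad e_1^T\sum_iW_i=\sum_i\tau_i\,e_1^T.$$

They occur in a sequence of rows $x_1(Z),\dots,x_N(Z)$ of polynomial length, formed as follows. The first row is $e_1^T$. Each later row is an earlier row times $Z$, an earlier row times $\Delta$, or a rational linear combination of earlier rows. The coefficients have polynomial length and do not depend on $Z$. Choose $\gamma\ge3$ so that $\gamma-1$ bounds the sum of the absolute values of the coefficients in each combination.

Let $\Xi$ have unknown rows $x_1,\dots,x_N$. Write down the $N$ defining equations, and require the test rows to vanish. This system has the form $\mathcal R(\Xi,Z)=0$.

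(a) Given a solution $(t_i)$, fill the first row and column of $Z$ with $\eta$, and put $Z_{\mu_i\nu_i}=Z_{\nu_i\mu_i}=\eta t_i$. Then $\|Z\|\le p\eta u=\frac12$ and $\tau_i=t_i$. The test rows vanish, and $\|x_j(Z)\|\le\gamma^j$.

(b) Put $\varepsilon=\|\mathcal R(\Xi,Z)\|$. Induction along the sequence gives

$$\|x_j-x_j(Z)\|\le(\gamma+\zeta)^{j-1}\varepsilon.$$

So each exact test row has norm at most $(\gamma+\zeta)^N\varepsilon\le(3q)^{-h}$. Hence each $\tau_i$ is within $1/(3q)$ of some $t_i\in L_i$, and $|\sum_i\tau_i|\le\frac13$. The integer $\sum_it_i$ has absolute value at most $\frac23$, so it is zero. ■

Next we realize $Z$ and $\Delta$ as coefficients of a recurrence generated by an orthogonal matrix.

*Lemma 3.4:* Let $Z$ be symmetric with $\|Z\|\le\frac12$. There are an orthogonal $k\times k$ matrix $\Omega$ and a $k\times p$ matrix $G_0$ of norm one such that

$$\Omega^4G_0=-G_0+\Omega G_0Z+\Omega^2G_0\Delta+\Omega^3G_0Z. \tag{3.2}$$

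Moreover, $\mathcal G=[G_0,\Omega G_0,\Omega^2G_0,\Omega^3G_0]$ is invertible and $\|\mathcal G^{-1}\|\le21$.

*Proof:* Set

$$W=\begin{bmatrix}0&R\\R&Z\end{bmatrix},\quad S=\Big(I-\frac{W^2}4\Big)^{1/2},\quad \Omega=\begin{bmatrix}W/2&-S\\S&W/2\end{bmatrix},\quad G_0=[0;I_p;0;0].$$

Since $\|W\|\le\frac32$, we have $S\succeq\frac12I$. The matrix $\Omega$ is orthogonal, and $\widetilde W:=\Omega+\Omega^{-1}=\operatorname{diag}(W,W)$. Direct multiplication gives

$$\widetilde W^2G_0=\widetilde WG_0Z+G_0R^2.$$

Multiplying on the left by $\Omega^2$ yields (3.2).

In $\Omega^{-1}\mathcal G$, add the third block column to the first and the second to the fourth. Then interchange the first two. This is right multiplication by a matrix of norm at most $2$, and it produces

$$[G_0,\widetilde WG_0,\Omega G_0,\Omega\widetilde WG_0]=\begin{bmatrix}I&W/2\\0&S\end{bmatrix}\operatorname{diag}(Q,Q),\qquad Q=\begin{bmatrix}0&R\\I&Z\end{bmatrix}.$$

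The two factors have inverses of norm at most $\frac72$ and $3$, respectively. ■

We can now give the reduction. The rank bound will force the matrix $F$ in (2.1) to be almost orthogonal, so that $H$ is small. The term $CH$ in the first equation of (2.1) is then negligible, while the term $CJ$ in the second is not. This difference lets us prescribe selected linear relations among the rows of $VG$ and leave the others open.

*Proposition 3.5:* Fix distinct rationals $\lambda_1,\dots,\lambda_6$. From the List Sum instance one can compute, in polynomial time, a matrix $A=\operatorname{diag}(\lambda_1,\dots,\lambda_6)\otimes I$ and rational matrices $C,D$ with the following property. The inequality

$$X-AXA^T\succeq DD^T-CC^T \tag{3.3}$$

has a solution $X\succeq0$ of rank at most $k=4p$ if and only if the instance is solvable.

*Proof:* **Step 1: a linear system.** Take the data of Lemma 3.3 and put $N'=4p+2N$. Consider a matrix $Y=[Y_0;\dots;Y_4]$ with blocks $Y_j\in\mathbb R^{N'\times p}$. Split each block as $Y_j=[Y_j^{(0)};Y_j^{(1)};Y_j^{(2)}]$, with $4p$, $N$ and $N$ rows. Write

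$$Y_4^{(0)}=[\Theta_0;\Theta_1;\Theta_2;\Theta_3],\qquad \Xi=Y_1^{(1)},$$

where the $\Theta_j$ are $p\times p$. Impose the conditions

$$\begin{aligned}
&[Y_0^{(0)},Y_1^{(0)},Y_2^{(0)},Y_3^{(0)}]=I_{4p},\qquad \Theta_0=-I,\qquad \Theta_2=\Delta,\\
&[Y_0^{(1)},Y_1^{(1)},Y_2^{(1)},Y_3^{(1)}]=[0,\Xi,0,0],\\
&[Y_0^{(2)},Y_1^{(2)},Y_2^{(2)},Y_3^{(2)}]=[0,0,\Xi,0],\\
&T_0\Xi+T_1Y_4^{(1)}+T_2Y_4^{(2)}=E.
\end{aligned} \tag{3.4}$$

Each condition is an affine relation among the rows of $Y$. So (3.4) has the form $\mathcal TY=\mathcal E$ with rational $\mathcal T$ and $\mathcal E$.

If the instance is solvable, take $\Xi,Z$ from Lemma 3.3(a). Then (3.4) has the solution determined by

$$\Theta_1=\Theta_3=Z,\qquad Y_4^{(1)}=\Xi Z,\qquad Y_4^{(2)}=\Xi\Delta. \tag{3.5}$$

Its norm is at most $8+5N\gamma^N$. Therefore, if (3.4) is inconsistent, we may output $C=0$ and $D=I$ of size greater than $k$.

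Otherwise compute a rational solution $Y^\circ$ and the orthogonal projector $\Pi$ onto $\ker\mathcal T$. The rows of $\Pi$ that correspond to $Y_0^{(0)},\dots,Y_3^{(0)}$ are zero, because (3.4) prescribes these rows of $Y$.

**Step 2: the inequality.** Choose an integer $\beta$ and a rational $\delta\in(0,\frac18]$ such that

$$\beta\ge2\big(\|Y^\circ\|+8+5N\gamma^N\big),\qquad 144k\beta^2\delta\,(\|T_1\|+\|T_2\|)\le(3q)^{-h}(\gamma+2\beta)^{-N}. \tag{3.6}$$

Put $\alpha=1-\delta$ and $\rho=\delta/2$. Let $P$ be the Vandermonde matrix with entries $(\lambda_i/\alpha)^j$, in rows $j=0,\dots,5$ and columns $i=1,\dots,6$. For now we work with

$$A=\big(P\operatorname{diag}(\lambda_1,\dots,\lambda_6)P^{-1}\big)\otimes I_{N'}.$$

If $V=[V_0;\dots;V_5]$ has blocks of $N'$ rows, the first five blocks of $AV$ are $\alpha V_1,\dots,\alpha V_5$. Choose an integer $\omega\ge104\beta(\|A\|+2)/\delta$, and set

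$$C=\operatorname{diag}(\rho\beta\Pi,\ \omega I_{N'}),\qquad D=[\rho Y^\circ;0].$$

All these numbers can be chosen with polynomial length. At the end, congruence by $P^{-1}\otimes I$ makes $A$ diagonal without changing ranks.

Split $H=[H_1;H_2]$ and $J=[J_1;J_2]$ according to the two blocks of $C$. The first five block rows of (2.1) are

$$\alpha[V_1;\dots;V_5]=[V_0;\dots;V_4]F+\rho\beta\Pi H_1, \tag{3.7}$$

$$\rho^{-1}[V_0;\dots;V_4]G=Y^\circ-\beta\Pi J_1. \tag{3.8}$$

**Step 3: a solvable instance gives rank at most $k$.** Take $Y$ from (3.5), and $\Omega,G_0,\mathcal G$ from Lemma 3.4. Define

$$V_j=[Y_0,Y_1,Y_2,Y_3]\,\mathcal G^{-1}\Omega^j\quad(0\le j\le5),$$

$$F=\alpha\Omega,\qquad G=\rho G_0,\qquad H_1=0,\qquad J_1=(Y^\circ-Y)/\beta.$$

Equation (3.7) is immediate. We have $V_jG_0=Y_j$ for $j\le3$ by definition, and for $j=4$ by (3.2) and (3.5). Since $\Pi J_1=J_1$, equation (3.8) holds. Also $\|J_1\|\le\frac12$ by (3.6).

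Define $\omega[H_2,J_2]$ to be the last block row of $[AV-VF,\ D-VG]$. Then all of (2.1) holds. Since $\|Y\|\le\beta/2$, we have $\|V\|\le21\sqrt6\,\beta\le52\beta$. Therefore

$$\|[H_2,J_2]\|\le52\beta(\|A\|+2)/\omega\le\delta/2,$$

and

$$\left\|\begin{bmatrix}F&G\\0&J_1\\H_2&J_2\end{bmatrix}\right\|\le\max\{\alpha,\tfrac12\}+\rho+\frac\delta2=1.$$

By Lemma 2.1, $VV^T$ satisfies (3.3).

**Step 4: rank at most $k$ gives a solvable instance.** Let $VV^T$ satisfy (3.3), where $V$ has $k$ columns, and take a contraction as in Lemma 2.1. Put

$$\Phi=F/\alpha,\qquad G_0=G/\rho,\qquad Y_j=V_jG_0\quad(0\le j\le4).$$

By (3.8), $Y$ satisfies (3.4) and $\|Y\|\le2\beta$. Split the rows of each $V_j$ in the same way as those of $Y_j$. The zero rows of $\Pi$ in (3.7) give $V_{j+1}^{(0)}=V_j^{(0)}\Phi$ for $j\le3$. Hence

$$V_0^{(0)}\mathcal G=I_{4p},\qquad \mathcal G:=[G_0,\Phi G_0,\Phi^2G_0,\Phi^3G_0].$$

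Because $k=4p$, both factors are square, so $V_0^{(0)}=\mathcal G^{-1}$. Now $Y_4^{(0)}=\mathcal G^{-1}\Phi^4G_0$, which means that

$$\Phi^4G_0=\sum_{j=0}^3\Phi^jG_0\Theta_j. \tag{3.9}$$

Thus $\mathcal G^{-1}\Phi\mathcal G$ is a block companion matrix, and $|\det\Phi|=|\det\Theta_0|=1$.

The singular values of $F$ are at most one and have product $\alpha^k$. Each is therefore at least $\alpha^k$. From $F^TF+H^TH\preceq I$ and $FF^T+GG^T\preceq I$ we obtain

$$\|H\|^2\le2k\delta,\qquad \|G\|^2\le2k\delta.$$

Iterate (3.7), using $\|\Phi\|\le1/\alpha$ and $\alpha^4\ge\frac12$. For $j\le4$ this gives $\|V_j-V_0\Phi^j\|\le8\rho\beta\|H\|$, and so

$$\|Y_j-V_0\Phi^jG_0\|\le8\beta\|H\|\|G\|\le16k\beta\delta.$$

Together with (3.9) and $\|\Theta_j\|\le2\beta$, this yields

$$\Big\|Y_4-\sum_{j=0}^3Y_j\Theta_j\Big\|\le16k\beta\delta(1+8\beta)\le144k\beta^2\delta.$$

By (3.4), the same bound holds for $Y_4^{(1)}-\Xi\Theta_1$ and $Y_4^{(2)}-\Xi\Delta$. The last line of (3.4), with (3.6), now gives

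$$\|\mathcal R(\Xi,\Theta_1)\|\le(3q)^{-h}(\gamma+2\beta)^{-N}.$$

Lemma 3.3(b), with $\zeta=2\beta$, shows that the instance is solvable. ■

*Theorem 3.6:* Fix six distinct rationals $\lambda_i$, and restrict $(D_\succeq)$ to real data with $A=\operatorname{diag}(\lambda_1,\dots,\lambda_6)\otimes I$.

- (i) The decision version is NP-hard, and it is W[1]-hard with parameter $k$.
- (ii) Under ETH there is $c>0$ such that, for every sufficiently large fixed multiple $k$ of $4$, it cannot be solved in time $O(\ell^{ck^2})$. In particular, no algorithm runs in time $f(k)\ell^{o(k^2)}$ for any function $f$.

*Proof:* Any List Sum instance can be padded with lists $\{0\}$ until their number has the form $p(p-1)/2$. So (i) follows from Lemma 2.4 and Proposition 3.5.

For (ii), let the reduction run in time $O(\ell^{c_0})$, where $c_0$ does not depend on $p$. We have $q\ge k^2/64$. Put $c=c_1/(64c_0)$. For large $k$, an algorithm with time $O(\ell^{ck^2})$ would decide List Sum in time $O(\ell^{c_1q})$, contrary to Lemma 2.4. ■

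*Remark 3.7:* Let $A=\operatorname{diag}(\lambda_i)$ be real with $|\lambda_i|>1$, and let $c_i,d_i$ be the rows of real matrices $C,D$. Eliminating $V$ from (2.1) gives

$$c_i\,\Psi(\lambda_i)=d_i,\qquad \Psi(z)=J+H(zI-F)^{-1}G.$$

By the bounded real lemma [3], such $\Psi$ are exactly the real rational matrix functions of McMillan degree at most $k$ that are analytic and contractive on $|z|>1$, including infinity. Theorem 3.2 therefore solves tangential Nevanlinna–Pick interpolation with real rational data and degree bound $k$ in time $\ell^{O(k^2)}$, for any numbers of inputs and outputs. Under ETH this exponent is optimal, even with six distinct nodes.

*Example 3.8:* Consider the Stein-type transformations $X-\sum_{i=1}^mM_iXM_i^*$ of [14], [15]. Proposition 2.3 solves both the equation and the inequality in polynomial time for fixed $m$ and $k$.

The bound on $m$ is needed. Given integers $s_1,\dots,s_{n-1}$, put $u_i=e_i$ for $i<n$ and $u_n=(s_1,\dots,s_{n-1},0)^T$. Take the real matrices $M_i=e_iu_i^T$ for $i\le n$, $M_{n+1}=I$ and $B=-\operatorname{diag}(1,\dots,1,0)$. For $X=xx^T$, the equation says that $x_i^2=1$ for $i<n$ and $\sum_{i<n}s_ix_i=0$. This is the Partition problem. For general Stein-type equations, therefore, rank one is already NP-hard.

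## IV. CONTINUOUS CASE

*Theorem 4.1:* The following statements hold for $(C_=)$ and $(C_\succeq)$.

- (i) An optimal solution of rank $k$ has its range in $\mathcal K_k(A,B)$.
- (ii) For rational data, a feasible $X$ of rank at most $k$ can be found, or shown not to exist, in time $(2kr)^{O(k^2)}\ell^{O(1)}$ for $(C_\succeq)$ and $(2k)^{O(k^2)}\ell^{O(1)}$ for $(C_=)$.
- (iii) Both conclusions of Theorem 3.6 hold for $(C_\succeq)$, restricted to real data with $A=\operatorname{diag}(1,\dots,6)\otimes I$.

*Proof:* For $t>0$ with $A+tI$ invertible, put

$$A_t=(A+tI)^{-1}(A-tI),\qquad B_t=2t(A+tI)^{-1}B(A^*+tI)^{-1}.$$

The identity

$$2t(AX+XA^*)=(A+tI)X(A+tI)^*-(A-tI)X(A-tI)^*$$

shows that each continuous problem has the same feasible set as the corresponding discrete problem with data $(A_t,B_t)$. Taking an integer $t>\|A\|$ proves (ii) by Theorem 3.2.

For $j<k$, the matrix $(A+tI)^kA_t^j(A+tI)^{-1}$ is a polynomial in $A$ of degree $k-1$. Hence Theorem 3.1 gives

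$$(I+A/t)^k\operatorname{range}X\subseteq\mathcal K_k(A,B)$$

for all large $t$. Letting $t\to\infty$ proves (i).

For (iii), take $t=1$ and apply Theorem 3.6 with $\lambda_i=(i-1)/(i+1)$. The map $B\mapsto B_1$ is a rational congruence and can be inverted in polynomial time. ■

We now return to the setting of [14]. Let $\mathcal J$ be a Euclidean Jordan algebra with symmetric cone $K$, and let $L_a(x)=a\circ x$. Every such algebra is a direct sum of simple ones. These are the real, complex and quaternion Hermitian matrix algebras, the second-order cone algebras, and one algebra of dimension 27 [8].

*Corollary 4.2:* Let $\mathcal J$ be given as such a sum in standard coordinates. Let $a,b\in\mathcal J$ be rational, with $r=\operatorname{rank}(b)\ge1$. An element $x\in K$ of rank at most $k$ satisfying $L_a(x)\succeq b$, or $L_a(x)=b$, can be found or shown not to exist within the respective time bound of Theorem 4.1(ii).

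*Proof:* The constraints separate over the simple summands, and rank is additive. It suffices to test the ranks $0,\dots,k$ in each summand.

Matrix summands are covered by Theorem 4.1, with $A=a/2$. In a second-order cone algebra, $x=(x_0,\bar x)\in K$ is expressed by

$$x_0=u^2,\qquad x_0^2-\|\bar x\|^2=w^2$$

with auxiliary real $u,w$. Rank at most one means $w=0$. The constraint $L_a(x)-b\in K$ is expressed in the same way, and $L_a(x)-b=0$ by one sum of squares. In dimension 27 there are boundedly many unknowns and polynomial conditions of bounded degree, which auxiliary unknowns make quadratic. Theorem 2.2 handles both cases in polynomial time. ■

Theorem 4.1(iii) shows that, under ETH, the exponent in the inequality case of this corollary is optimal, even when $a\in\operatorname{int}K$ has condition number six.

*Example 4.3:* Let $M$ be a real symmetric $n\times n$ matrix, and set

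$$A=\operatorname{diag}(1,\dots,n)\otimes\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad B=A(M\otimes I_2)+(M\otimes I_2)A^T.$$

The real symmetric matrices commuting with $A$ are those of the form $\operatorname{diag}(d)\otimes I_2$. So the solutions of $AX+XA^T=B$ are the matrices $(M+\operatorname{diag}(d))\otimes I_2$.

Thus $(C_=)$ contains the problem of choosing a diagonal that makes $M$ positive semidefinite of least rank. That problem is NP-hard, and polynomial for each fixed rank [20]. Theorem 4.1 solves it with a polynomial exponent independent of the rank. Its NP-hardness also shows that the dependence on $k$ for equations cannot be polynomial unless P = NP.

## V. CONCLUDING REMARKS

We have studied lowest-rank solutions of continuous and discrete Lyapunov equations and inequalities without assumptions on the coefficient or on the sign of the right-hand side. There are three conclusions. (1) A lowest-rank solution of rank $k$ has its range in the $k$th block Krylov space. (2) For rational data, equations are fixed-parameter tractable in $k$, and inequalities are solvable in polynomial time for each fixed $k$. (3) Under ETH, the optimal exponent for inequalities has order $k^2$.

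The algorithms use real algebraic geometry and are not intended as numerical methods. Two questions remain open here. We have no matching lower bound for equations: *can the factor $(2k)^{O(k^2)}$ be reduced to $2^{o(k^2)}$?* Also, the reduction uses right-hand sides with up to $k/4$ positive eigenvalues. *If $B$ has only $\pi$ positive eigenvalues, is the optimal exponent for inequalities of order $k\pi$?*
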